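# Trimming Bounded-Treewidth Classifiers in Polynomial Time with a Relaxed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier trimming asks for $k$ features that reproduce the decisions of a Bayesian network classifier as often as possible. We show that the problem becomes tractable when the budget is enlarged by a factor independent of both $k$ and the number of features. Consider a network over a binary class and unit-cost features, with no other variables, that has treewidth $w$ once the class is deleted. In randomized time polynomial in the size of its jointree, $1/\varepsilon$ and $1/\delta$, we select $O((w+1)k\,\varepsilon^{-4}\log(1/\delta))$ features. Their disagreement with the original classifier is at most $1+\varepsilon$ times that of the best $k$ features, plus $\delta$. The network parameters are unrestricted, the original classifier may be any black box, and the trimmed classifier predicts the more likely original decision. For naive Bayes classifiers, the guarantee extends to arbitrary costs and is attained by adjusting the threshold. The factor $\log(1/\delta)$ is necessary at treewidth one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A factor $\Omega(w/\log w)$ is necessary for algorithms that only evaluate polynomially many subsets.

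## 1 Introduction

A classifier that has earned the trust of its users may be too expensive to run, because each of its features has to be measured. Choi and Van den Broeck [2018] proposed to *trim* such a classifier: keep an affordable subset of the features, chosen to maximize the probability that the decision stays the same. Their work builds on feature selection by expected same-decision probability [Choi et al., 2017]. They find an optimal trimming by branch-and-bound, which takes exponential time in the worst case.

Can a nearly optimal trimming be found efficiently? Tractable inference does not settle this question. The related problem of optimizing the value of information is $\mathrm{NP}^{\mathrm{PP}}$-complete on polytrees [Krause and Guestrin, 2009]. Guarantees for greedy selection require diminishing returns, exactly or approximately [Krause and Guestrin, 2005; Das and Kempe, 2011], and agreement has no such property. Moreover, the agreements reported for trimmed networks often exceed 99%, so a useful guarantee should control the *disagreement* up to a relative error.

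The closest positive results concern independent features, and several come from junta testing on uniformly random bits. Blais et al. [2018] use submodular minimization to distinguish functions that are $\gamma/16$-close to depending on $k$ bits from those that are $\gamma$-far from depending on $4k$ bits. De et al. [2019] and Iyer et al. [2021] obtain additive error $\varepsilon$ with $O(k^2/\varepsilon^2)$ and $O(k/\varepsilon^2)$ bits, respectively. Unlike ours, their query counts do not grow with the number of features. For general product distributions, Bassan et al. [2026] show that a quadratic version of agreement is supermodular. Koriche and Bounia [2026] optimize it under an exact budget, up to an additive error, in time exponential in $k$. For dependent features, Kelner et al. [2021] exploit low treewidth in sparse linear regression with Gaussian covariates.

We give a polynomial-time trimming algorithm for networks of bounded treewidth in which every variable other than the binary class is a unit-cost feature. It matches the disagreement of the best $k$ features up to a factor $1+\varepsilon$ and an additive $\delta$. For fixed treewidth, $\varepsilon$ and $\delta$, it keeps $O(k)$ features. To our knowledge, this is the first guarantee of this kind for dependent features. Dependencies may be deterministic, and the classifier needs no margin or other regularity.

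The algorithm rests on three ideas. First, a constant fraction of the clusters in a jointree are independent given the remaining clusters and the class. Among these, the penalized minimization of Blais et al. can decide what to discard. Second, this step can be repeated in the manner of tree contraction [Miller and Reif, 1985]. An orthogonality argument shows that the errors of the rounds form a geometric series, even when features of the optimal subset are discarded along the way. Third, the first two steps treat the class as observed. We repair this by greedily reducing the entropy of the class, weighted by how much the class matters to the decision.

Finally, we prove lower bounds showing that the budget must be relaxed. All proofs are in the appendix.

## 2 Classification Disagreement

Sets of variables are written in bold. The class is $C\in\{0,1\}$, and $\mathbf F$ is a set of $n$ features with finite domains. We write $\|\phi\|^2=\mathbb E[\phi^2]$ and $\langle\phi,\phi'\rangle=\mathbb E[\phi\phi']$.

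A Bayesian classifier $\alpha=(C,\mathbf F,T)$ decides $C_T(\mathbf f)=1$ exactly when $\Pr(C=1\mid\mathbf f)\ge T$. A *trimming* $\beta=(C,\mathbf S,T')$ uses the same distribution, a subset $\mathbf S\subseteq\mathbf F$, and a new threshold. We use three quantities of Choi and Van den Broeck:

- $\mathrm{ECA}(\alpha,\beta)$ is the probability that the two classifiers agree.
- $\mathrm{MAA}(\mathbf S)$ is the largest ECA over all thresholds $T'$.
- $\mathrm{MPA}(\mathbf S)$ is the largest agreement with $\alpha$ over all functions of $\mathbf S$.

Their Propositions 1 and 3 show that $\mathrm{MAA}\le\mathrm{MPA}$, with equality in naive Bayes models.

### 2.1 Example and Motivation

Consider a chain of binary sensors, divided into runs of length at least two. Sensors in a run give the same reading, and different runs are independent fair bits. A classifier reports the parity of $k\ge2$ particular runs.

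Fewer than $k$ sensors say nothing about the decision, so forward selection has no signal to follow. Removing any single sensor loses nothing, so leave-one-out scores vanish too. The first difficulty is complementarity and the second is redundancy.

Now hold every second sensor fixed. The others become independent, which removes the redundancy among them, and choosing which of them to keep becomes a submodular minimization. The survivors again form a Markov chain, so the step can be repeated. If a sensor of the optimal subset is discarded, then everything the survivors know about it is held by its two nearest surviving neighbors. The optimal subset is therefore always represented by at most $2k$ survivors.

### 2.2 Formalization

**Definition 1.** A *jointree* for $\Pr(C,\mathbf F)$ is a rooted tree $\mathcal T$ with node set $V$, clusters $\mathbf X_v\subseteq\mathbf F$, and nonnegative rational tables $\psi_v$ such that
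$$\Pr(C,\mathbf F)\propto\prod_{v\in V}\psi_v(C,\mathbf X_v).$$
The nodes whose clusters contain any given feature must form a nonempty connected subtree. The *width* is $w=\max_v|\mathbf X_v|-1$, and the *size* includes the tables.

A Bayesian network over $C$ and $\mathbf F$ yields a jointree from any tree decomposition of its moral graph with $C$ deleted. Naive Bayes has width 0, and tree-augmented naive Bayes has width 1. Computing posteriors and sampling given evidence take time polynomial in the size of the jointree.

**Definition 2.** A *target* is a function $h(C,\mathbf F)\in[0,1]$, read as the probability that the label to be predicted is 1. For $\mathbf S\subseteq\mathbf F$, let $q_{\mathbf S}=\mathbb E[h\mid\mathbf S]$ and
$$\mathrm{dis}(\mathbf S)=\mathbb E\big[\min(q_{\mathbf S},1-q_{\mathbf S})\big],\qquad \mathrm{OPT}_k=\min_{|\mathbf S|\le k}\mathrm{dis}(\mathbf S).$$

The *disagreement* $\mathrm{dis}(\mathbf S)$ is the least error of any rule that sees only $\mathbf S$. For $h=C_T(\mathbf F)$ it equals $1-\mathrm{MPA}(\mathbf S)$. In that case, $\mathrm{OPT}_k\le 1-\mathrm{ECA}(\alpha,\beta)$ for every trimming $\beta$ with $k$ features.

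Our main result is the following.

**Theorem 1.** *There is a randomized algorithm that takes a jointree of width $w$, an oracle for a target $h$, an integer $1\le k\le n$, and parameters $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. It runs in time polynomial in the size of the jointree, $1/\varepsilon$ and $1/\delta$. With probability at least $0.99$, it returns $\mathbf S$ such that*
$$|\mathbf S|=O\big((w+1)\,k\,\varepsilon^{-4}\log(1/\delta)\big)\qquad\text{and}\qquad \mathrm{dis}(\mathbf S)\le(1+\varepsilon)\,\mathrm{OPT}_k+\delta .$$
*If neither the tables nor $h$ depend on $C$, the size bound improves to $O((w+1)k/\varepsilon^2)$.*

To classify an instance $\mathbf s$, we average $h$ over $m$ completions drawn from $\Pr(\cdot\mid\mathbf s)$ and compare the average $\hat q$ with $1/2$. The error of this rule exceeds $\mathrm{dis}(\mathbf S)$ by at most $2\mathbb E|\hat q-q_{\mathbf S}|\le1/\sqrt m$.

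The theorem also covers the trade-off between accuracy and agreement that Choi and Van den Broeck observed in their experiments. For $h=\mu C+(1-\mu)C_T(\mathbf F)$ with $\mu\in[0,1]$, the error of a rule is $\mu$ times its misclassification rate plus $1-\mu$ times its disagreement with $\alpha$.

For naive Bayes, we can allow arbitrary costs and return a threshold classifier.

**Theorem 2.** *Let $\alpha$ be a naive Bayes classifier with positive feature costs, and let $\mathrm{ECA}^\star$ be the best agreement of a trimming of cost at most $B$. For $\varepsilon,\delta$ as above, a randomized algorithm runs in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. With probability at least $0.99$, it returns a trimming $\beta$ of cost $O(B\,\varepsilon^{-4}\log(1/\delta))$ with*
$$1-\mathrm{ECA}(\alpha,\beta)\le(1+\varepsilon)(1-\mathrm{ECA}^\star)+\delta .$$

## 3 Searching by Contraction

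We select nodes of the jointree and keep their entire clusters. For $A\subseteq V$, let $\mathbf X_A=\bigcup_{v\in A}\mathbf X_v$. This section treats the class as observed and measures squared error:
$$E_A\phi=\mathbb E[\phi\mid C,\mathbf X_A],\qquad D(A)=\|h-E_Ah\|^2 .$$
Each $E_A$ is an orthogonal projection. For $A\subseteq A'$, so is $E_{A'}-E_A$, and
$$D(A)-D(A')=\|(E_{A'}-E_A)h\|^2. \tag{1}$$

**Definition 3.** A nonempty set $N\subseteq V$ is *closed* if it contains the lowest common ancestor of any two of its nodes. The *closure* of a set is its smallest closed superset. The *boundary* $\partial_NA\subseteq N$ consists of $A\cap N$ together with the neighbors of all components of $\mathcal T-N$ that meet $A$.

The first two parts of the next proposition are standard; see, for example, Fomin et al. [2012].

**Proposition 1.** *Let $N$ be closed and $A\subseteq V$.*

*(a) $|\partial_NA|\le2|A|$.*

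*(b) The closure of $N\cup A$ is obtained from $N$ by adding at most $2|A|$ nodes one at a time, with every intermediate set closed.*

*(c) If $|N|\ge2$, one can efficiently find a set of candidates $I\subsetneq N$ with $|I|\ge|N|/4$. The candidates lie in distinct components of $\mathcal T-(N\setminus I)$, and removing any subset of them leaves $N$ closed.*

**Proposition 2.** *Let $N$, $A$ and $I$ be as above.*

*(a) The distribution of $\mathbf X_A$ given $C$ and $\mathbf X_N$ depends only on $C$ and $\mathbf X_{\partial_NA}$.*

*(b) The function $J\mapsto D((N\setminus I)\cup J)$ is submodular on the subsets of $I$.*

Algorithm 1 charges a price $\lambda$ for each candidate that it keeps. The price rises as the set of survivors shrinks.

> **Algorithm 1:** CONTRACT$(\theta,K)$
>
> **Input:** a guess $\theta\in(0,1]$ of the optimal error; a size limit $K$
>
> 1. Set $N\leftarrow V$ and $\tau\leftarrow\theta/(K|V|)$.
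> 2. If $|N|\le K$, return $N$.
> 3. Let $I$ be the candidates of $N$, and set $\lambda\leftarrow32\theta/|N|$.
> 4. Find $J\subseteq I$ minimizing $D((N\setminus I)\cup J)+\lambda|J|$ to within $\tau$.
> 5. If $|J|>|N|/8$, abort.
> 6. Set $N\leftarrow(N\setminus I)\cup J$ and go to Line 2.

By Proposition 2(b), Line 4 is a submodular minimization. The next proposition is the core of the paper. It says that no small set of nodes can improve the output by much.

**Proposition 3.** *Suppose that some $A^\star\subseteq V$ has $|A^\star|\le k$ and $D(A^\star)\le\theta$, and let $K\ge32k$. Then Algorithm 1 does not abort. It returns a closed set $N$ with $|N|\le K$ such that, for every $A\subseteq V$,*
$$D(N)-D(N\cup A)\le 513\,\theta\,|A|/K .$$

The bound does not depend on the number of rounds. It already gives a guarantee for best-subset regression with an arbitrary nonlinear response.

**Corollary 1.** *In the setting of Theorem 1, suppose that neither the tables nor $h$ depend on $C$. With the same time bound and success probability, one can find a set $\mathbf S$ of $O((w+1)k/\varepsilon)$ features with*
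$$\|h-q_{\mathbf S}\|^2\le(1+\varepsilon)\min_{|\mathbf S'|\le k}\|h-q_{\mathbf S'}\|^2+\delta .$$

## 4 Accounting for the Hidden Class

Let $N$ be the output of Algorithm 1. The predictor $g=E_Nh$ uses the class, which is unavailable at prediction time. Since $C$ is binary, we can write
$$g=g_0+\Delta\cdot C,$$
where $g_0$ and $\Delta\in[-1,1]$ are functions of $\mathbf X_N$. We set $\Delta=0$ wherever $\mathbf X_N$ determines $C$.

Uncertainty about the class is harmful only where $\Delta$ is large, which suggests the following potential.

**Definition 4.** For $M\supseteq N$, let $p_M=\Pr(C=1\mid\mathbf X_M)$. The *weighted class entropy* is
$$\Phi(M)=\mathbb E\big[\Delta^2H(p_M)\big],$$
where $H$ is the binary entropy in nats. The *gain* of $R\subseteq V$ at $M$ is $\Phi(M)-\Phi(M\cup R)$.

Information gain is submodular for conditionally independent features [Krause and Guestrin, 2005]. In a jointree this fails, and every single node may have zero gain. Triples of nodes are enough to make progress.

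**Proposition 4.** *The function $\Phi$ is nonincreasing. For every closed $M\supseteq N$ and every $A\subseteq V$,*
$$\Phi(M)-\Phi(M\cup A)\le2|A|\max_{|R|\le3}\big(\Phi(M)-\Phi(M\cup R)\big).$$

> **Algorithm 2:** AUGMENT$(N,\theta,\eta)$
>
> **Input:** a closed set $N$; parameters $\theta,\eta\in(0,1]$
>
> **Data:** $\sigma=\eta\theta/k$ and $\ell=\ln(e/\theta)$
>
> 1. Set $M\leftarrow N$.
> 2. Estimate the gain at $M$ of every $R$ with $|R|\le3$, to within $\sigma/4$.
> 3. If no estimate exceeds $3\sigma/4$, return $M$.
> 4. Take $R$ with the largest estimate, and replace $M$ by the closure of $M\cup R$.
> 5. If Line 4 has run more than $32k\ell/\eta$ times, abort. Otherwise go to Line 2.

**Proposition 5.** *Suppose that $D(N)\le2\theta$, and that $A^\star\subseteq V$ has $|A^\star|\le k$ and $\mathrm{dis}(\mathbf X_{A^\star})\le\theta$. Then Algorithm 2 does not abort. Its output satisfies $|M\setminus N|\le192k\ell/\eta$ and*
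$$\|\Delta\,(p_{M\cup A^\star}-p_M)\|^2\le\eta\theta .$$

## 5 The Trimming Algorithm

### 5.1 Combining the Two Stages

Squared error and disagreement can differ by a constant factor, even for a Boolean target. Comparing the squared errors of two unrelated subsets therefore cannot give a factor $1+\varepsilon$. Propositions 3 and 5 provide more: adding the optimal features to ours barely changes the prediction. The following variant of the usual plug-in bound [Devroye et al., 1996] turns this into a relative guarantee.

**Proposition 6.** *If $\mathbf S\subseteq\mathbf S'$, then*
$$\mathrm{dis}(\mathbf S)-\mathrm{dis}(\mathbf S')\le\sqrt{8\,\mathrm{dis}(\mathbf S)}\;\|q_{\mathbf S'}-q_{\mathbf S}\| .$$

Algorithm 3 establishes Theorem 1. It chooses $K$ large enough that Proposition 3 covers both the optimal nodes and whichever nodes the second stage later adds.

> **Algorithm 3:** RELAXED-TRIM$(k,\varepsilon,\delta)$
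>
> 1. Set $\eta\leftarrow\varepsilon^2/256$.
> 2. For each $\theta\in\{1/2,1/4,\dots\}$ with $\theta\ge\delta$:
>    - Set $K\leftarrow\lceil10^5k\ln(e/\theta)/\eta^2\rceil$.
>    - Set $N\leftarrow$ CONTRACT$(\theta,K)$ and $M\leftarrow$ AUGMENT$(N,\theta,\eta)$.
>    - Unless either call aborts, record $\mathbf X_M$.
> 3. Estimate the disagreement of each recorded set to within $\delta/3$, and return the set with the smallest estimate.

### 5.2 Complexity

The next theorem shows that the factors $\log(1/\delta)$ and $w$ each reflect a real obstacle.

**Theorem 3.**

*(a) Fix $\delta\in(0,1/2)$ and $\rho<\ln(1/(2\delta))$. Consider tree-augmented naive Bayes classifiers with one many-valued feature and $\mathrm{OPT}_k=0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, with probability $2/3$ on every such input, at most $\rho k$ features with disagreement at most $\delta$.*

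*(b) For $1\le k<n/2$, there is a random Bayesian classifier with $n$ features and $\mathrm{OPT}_k=0$, in which every feature set either determines $C$ or is independent of it. Suppose that an algorithm learns about the instance only by asking which case holds, for at most $Q$ sets. Then the probability that it returns fewer than $n/2$ features with disagreement below $1/2$ is at most $(Q+1)2^{-k}$.*

Part (a) rules out the guarantee of Theorem 1 under an exact budget. It also shows that, for fixed $w\ge1$ and $\varepsilon$, the size $O(k\log(1/\delta))$ is optimal up to a constant.

In part (b), the answers determine the MAA, the MPA, and the scores $D$ and $\Phi$. The bound therefore applies to any search guided by these scores alone, including ours. These instances have width at most $w=n-1$. For polynomial $Q$, taking $k=\Theta(\log n)$ forces a budget factor $\Omega(w/\log w)$.

The same instances explain our assumptions on costs and hidden variables. Add a variable that lists all feature values, and make it a parent of every feature. The width drops to 1. If this variable is unobservable or has cost $n$, the lower bound persists. Its domain is exponentially large, so this observation concerns only algorithms that work by scoring subsets.

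## 6 Conclusion

On a jointree of bounded width with unit-cost features and no hidden variable besides a binary class, any binary classifier can be trimmed in polynomial time to nearly the disagreement of the best $k$ features. For fixed accuracy, $O(k)$ features suffice. The result is asymptotic: the constants are large and unoptimized, and it is informative when $k$ is much smaller than $n$. We do not know the optimal dependence on $\varepsilon$, or whether a similar guarantee holds with many hidden variables of small cardinality.

## A Proof of Proposition 1

(a) Let $U$ be a component of $\mathcal T-N$. Each neighbor of $U$ is either the parent of its top node or a child of one of its nodes. Two neighbors of the second kind would have their lowest common ancestor in $U$, contradicting that $N$ is closed. So $U$ has at most two neighbors, and each node of $A$ contributes at most two boundary nodes.

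(b) It suffices to add one node $a$. Let $b$ be the deepest of the nodes $\mathrm{lca}(a,u)$ with $u\in N$, attained at $u_0$. If $u\in N$ lies in the subtree of $b$, then $\mathrm{lca}(a,u)=\mathrm{lca}(b,u)=b$. Otherwise both equal $\mathrm{lca}(u_0,u)\in N$. Hence $N\cup\{b\}$ and $N\cup\{a,b\}$ are closed.

(c) Form a rooted tree on $N$ by joining each node to its nearest proper ancestor in $N$. At least half of its nodes have at most one child. Split these by the parity of their depth in the new tree, and let $I$ be the larger part. Then $|I|\ge|N|/4$, no two candidates are adjacent in the new tree, and $I\ne N$.

A node that is the lowest common ancestor of two other nodes of $N$ has at least two children in the new tree. Removing candidates therefore preserves closure.

Suppose that two candidates share a component of $\mathcal T-(N\setminus I)$. Then some two candidates are joined by a path with no interior node in $N$. Their lowest common ancestor lies on this path and in $N$, so it is an endpoint. The two are thus adjacent in the new tree, a contradiction. ∎

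## B Proof of Proposition 2

Condition on $C$ and $\mathbf X_N$, where for the moment $N$ is any nonempty node set. Each feature outside $\mathbf X_N$ occurs in the clusters of exactly one component $U$ of $\mathcal T-N$. The conditional distribution is proportional to $\prod_U\prod_{v\in U}\psi_v$, so the sets $\mathbf X_U$ are conditionally independent.

A feature in both $\mathbf X_U$ and $\mathbf X_N$ also occurs at a neighbor of $U$, because the nodes containing it are connected. Hence the conditional distribution of $\mathbf X_U$ depends only on $C$ and the clusters of those neighbors. This proves (a).

For (b), apply the independence statement to $N\setminus I$. By Proposition 1(c), the clusters of the candidates are independent given $C$ and $\mathbf X_{N\setminus I}$. The projections $P_J=E_{(N\setminus I)\cup J}$ therefore satisfy $P_JP_{J'}=P_{J\cap J'}$. It follows that
$$P_{J\cup J'}-P_J-P_{J'}+P_{J\cap J'}=(P_{J\cup J'}-P_J)(P_{J\cup J'}-P_{J'}).$$
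The right side is a product of commuting orthogonal projections, so it is positive semidefinite. Since $D((N\setminus I)\cup J)=\|h\|^2-\langle h,P_Jh\rangle$, submodularity follows. ∎

## C Proof of Proposition 3

Proposition 2(a) has the following consequence. If $\partial_NA\subseteq L\subseteq N$ and $\phi$ is a function of $C$ and $\mathbf X_{L\cup A}$, then
$$E_N\phi=E_L\phi. \tag{2}$$
Indeed, $E_N\phi$ is then a function of $C$ and $\mathbf X_L$, so it equals $E_LE_N\phi=E_L\phi$.

**The set shrinks.** Consider a round with $m=|N|>K$. Let $J^\star=I\cap\partial_NA^\star$ and $L=(N\setminus I)\cup J^\star$. Then $|J^\star|\le2k$. By (2), the projection $E_N-E_L$ annihilates $E_{A^\star}h$, so
$$D(L)-D(N)=\|(E_N-E_L)(h-E_{A^\star}h)\|^2\le D(A^\star)\le\theta .$$
Comparing the chosen $J$ with $J^\star$ gives
$$D(N)+\lambda|J|\le D((N\setminus I)\cup J)+\lambda|J|\le D(N)+\theta+2k\lambda+\tau .$$
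Since $\tau\le\theta$ and $m>32k$, we get $|J|\le2\theta/\lambda+2k=m/16+2k\le m/8$. The algorithm does not abort, and the next set is closed and has at most $7m/8$ nodes.

**The prices sum geometrically.** Let $V=N_0\supset N_1\supset\dots\supset N_s=N$ be the successive sets, with prices $\lambda_t=32\theta/|N_t|$ for $t<s$. We have $|N_t|\ge(8/7)^{s-1-t}K$ for $t<s$, and $s\le|V|$. Thus
$$\sum_{t<s}\lambda_t\le256\,\theta/K,\qquad s\tau\le\theta/K. \tag{3}$$

**Small sets cannot improve the output.** Fix a nonempty $A\subseteq V$, and put $L_t=N_{t+1}\cup\partial_{N_t}A$. This set lies between $N_{t+1}$ and $N_t$, so it was an available choice in round $t$. It keeps at most $2|A|$ more candidates than $N_{t+1}$. By Line 4,
$$D(N_{t+1})-D(L_t)\le2\lambda_t|A|+\tau. \tag{4}$$

Let $\phi=(E_{N\cup A}-E_N)h$, and define the orthogonal projections
$$\Pi_t=E_{N_t}-E_{N_{t+1}},\qquad\Pi'_t=E_{L_t}-E_{N_{t+1}} .$$
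Since $N\subseteq L_t$, identity (2) gives $\Pi_t\phi=\Pi'_t\phi$. Also $h-E_Nh=\sum_t\Pi_th$, because $E_Vh=h$. Therefore
$$\|\phi\|^2=\langle h-E_Nh,\phi\rangle=\sum_t\langle h,\Pi_t\phi\rangle=\sum_t\langle\Pi'_th,\Pi_t\phi\rangle .$$

The $\Pi_t$ have mutually orthogonal ranges, so $\sum_t\|\Pi_t\phi\|^2\le\|\phi\|^2$. The Cauchy–Schwarz inequality now gives $\|\phi\|^2\le\sum_t\|\Pi'_th\|^2$. By (1), (4) and (3),
$$D(N)-D(N\cup A)\le\sum_{t<s}(2\lambda_t|A|+\tau)\le513\,\theta|A|/K .\qquad∎$$

## D Proof of Proposition 4

If $\mathbb E\Delta^2=0$, there is nothing to prove. Otherwise, take all entropies $\mathrm H$ and mutual informations $\mathrm I$ under the distribution proportional to $\Delta^2\Pr$. Since $\Delta$ is a function of $\mathbf X_N$, this reweighting leaves unchanged every conditional distribution whose condition includes $\mathbf X_N$. In particular,
$$\Phi(M)=\mathbb E[\Delta^2]\cdot\mathrm H(C\mid\mathbf X_M)\qquad\text{for all }M\supseteq N,$$
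so $\Phi$ is nonincreasing.

By Proposition 1(b), there are closed sets $M=M_0\subset\dots\subset M_r$ with $M_r\supseteq M\cup A$, $r\le2|A|$ and $M_j=M_{j-1}\cup\{v_j\}$. Let $Z_j=\partial_{M_{j-1}}\{v_j\}$. This set has at most two nodes, and $M\cup Z_j\subseteq M_{j-1}$. Proposition 2(a) gives
$$\mathrm H(\mathbf X_{v_j}\mid C,\mathbf X_{M_{j-1}})=\mathrm H(\mathbf X_{v_j}\mid C,\mathbf X_{M\cup Z_j}).$$
Conditioning reduces entropy, so $\mathrm H(\mathbf X_{v_j}\mid\mathbf X_{M_{j-1}})\le\mathrm H(\mathbf X_{v_j}\mid\mathbf X_{M\cup Z_j})$. Subtracting the two relations and using the chain rule,
$$\mathrm I(C;\mathbf X_{v_j}\mid\mathbf X_{M_{j-1}})\le\mathrm I(C;\mathbf X_{v_j}\mid\mathbf X_{M\cup Z_j})\le\mathrm I(C;\mathbf X_{Z_j\cup\{v_j\}}\mid\mathbf X_M).$$
Thus $\Phi(M_{j-1})-\Phi(M_j)$ is at most the gain at $M$ of a set of at most three nodes. Summing over $j$ proves the claim. ∎

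## E Proof of Proposition 5

Let $q^\star=\mathbb E[h\mid\mathbf X_{A^\star}]$. Since $h\in[0,1]$,
$$D(A^\star)\le\|h-q^\star\|^2\le\mathbb E[q^\star(1-q^\star)]\le\mathrm{dis}(\mathbf X_{A^\star})\le\theta. \tag{5}$$

**The optimal nodes leave little weighted entropy.** Write $p=p_{N\cup A^\star}$. The variance of $g$ given $\mathbf X_{N\cup A^\star}$ is $\Delta^2p(1-p)$, and $q^\star$ is a function of these features. Hence
$$\mathbb E[\Delta^2p(1-p)]\le\|g-q^\star\|^2\le2D(N)+2\|h-q^\star\|^2\le6\theta .$$

For $x\le1/2$ we have $H(x)\le x\ln(e/x)$. This is at most $x\ell$ if $x\ge\theta$, and at most $\theta\ell$ otherwise. By symmetry, $H(x)\le\ell\,(2x(1-x)+\theta)$ on $[0,1]$. Consequently, for every $M\supseteq N$,
$$\Phi(M\cup A^\star)\le\Phi(N\cup A^\star)\le13\,\theta\ell. \tag{6}$$

**The number of steps.** Let $G$ be the largest true gain among the sets examined in an iteration. A set chosen in Line 4 has true gain at least $\sigma/2$ and at least $G-\sigma/2$, and hence at least $G/2$. By Proposition 4 and (6),
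$$G\ge\frac{\Phi(M)-13\theta\ell}{2k}.$$

While the excess $\Phi(M)-13\theta\ell$ is positive, each step multiplies it by at most $1-1/(4k)$. It starts below 1, so it is at most $\theta$ after $\lceil4k\ln(1/\theta)\rceil\le4k\ell$ steps. From then on $\Phi(M)\le14\theta\ell$, which allows at most $14\theta\ell/(\sigma/2)=28k\ell/\eta$ further steps. The total is at most $32k\ell/\eta$, and each step adds at most six nodes by Proposition 1(b).

**The output.** At termination $G\le\sigma$, so $\Phi(M)-\Phi(M\cup A^\star)\le2k\sigma=2\eta\theta$. This difference equals $\mathbb E[\Delta^2\,\mathrm{KL}(p_{M\cup A^\star}\,\|\,p_M)]$, where KL is the divergence between Bernoulli distributions. Pinsker's inequality, $\mathrm{KL}(x\,\|\,y)\ge2(x-y)^2$, finishes the proof. ∎

## F Proof of Proposition 6

Write $q=q_{\mathbf S}$ and $q'=q_{\mathbf S'}$. Let $r$ and $r'$ be the indicators of $q\ge1/2$ and $q'\ge1/2$, and let $W$ be the event $r\ne r'$. Then
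$$\mathrm{dis}(\mathbf S)=\mathbb E[r(1-q')+(1-r)q'].$$
The integrand equals $\min(q',1-q')$ outside $W$ and $\max(q',1-q')\ge1/2$ on $W$. In particular, $\Pr(W)\le2\,\mathrm{dis}(\mathbf S)$. On $W$ we also have $|q'-1/2|\le|q'-q|$. Hence
$$\mathrm{dis}(\mathbf S)-\mathrm{dis}(\mathbf S')=\mathbb E\big[|2q'-1|\,\mathbf 1_W\big]\le2\|q'-q\|\sqrt{\Pr(W)}\le\sqrt{8\,\mathrm{dis}(\mathbf S)}\,\|q'-q\| .\qquad∎$$

## G Proof of Theorem 1 and Corollary 1

**Estimating the scores.** All three scores can be estimated by sampling from the jointree.

- For $D(A)$, draw $(C,\mathbf F)$ and redraw $\mathbf F'$ given $C$ and $\mathbf X_A$. Then $\frac12(h(C,\mathbf F)-h(C,\mathbf F'))^2$ has mean $D(A)$.
- For $\Phi(M)$, draw $\mathbf x_M$ and compute $p_M$. If $\mathbf x_N$ determines $C$, report 0. Otherwise, complete $\mathbf x_N$ once under each class and subtract the two values of $h$. This is an unbiased estimate of $\Delta$. Report $H(p_M)$ times the product of two independent such estimates.
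- For $\mathrm{dis}(\mathbf S)$, replace $q_{\mathbf S}$ by an average over $m$ completions. This introduces a bias of at most $1/(2\sqrt m)$.

All samples are bounded. By Hoeffding's inequality and a union bound, polynomially many fresh samples make every estimate accurate to any prescribed inverse polynomial, with overall probability $0.99$. We condition on this event.

**Minimizing with estimates.** Line 4 of Algorithm 1 minimizes a submodular function of polynomially bounded range. Its Lovász extension is convex on $[0,1]^I$ and has the same minimum [Lovász, 1983]. At any point, sorting the coordinates defines a chain of $|I|+1$ sets. The extension is a convex combination of their values, and their successive differences form a subgradient.

If values are accurate to within $\xi$, the subgradient inequality holds throughout the cube up to an error $2\xi|I|$. For a small inverse polynomial $\xi$, projected subgradient descent therefore reaches a point within $\tau/2$ of the minimum in polynomially many steps. The set in its chain with the smallest estimate is within $\tau$ of the minimum. All loops have polynomial length, so the time bound follows.

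**Size.** Every recorded set comes from at most $K+192k\ell/\eta$ nodes, where $\ell\le\ln(e/\delta)$. Each node holds at most $w+1$ features, which gives the stated bound.

**Disagreement.** Choose one node containing each feature of an optimal subset. This gives $A^\star$ with $|A^\star|\le k$ and $\mathrm{dis}(\mathbf X_{A^\star})\le\mathrm{OPT}_k$. Consider the guess $\theta$ with
$$\max(\mathrm{OPT}_k,\delta)\le\theta<2\max(\mathrm{OPT}_k,\delta).$$

By (5), Proposition 3 applies and gives $D(N)\le D(A^\star)+513\theta k/K\le2\theta$. Thus Proposition 5 applies too. Put $M'=M\cup A^\star$. Then $|M'\setminus N|\le193k\ell/\eta$. Since $513\cdot193<10^5$, a second use of Proposition 3 gives
$$\|E_{M'}h-g\|^2=D(N)-D(M')\le\eta\theta .$$

Let $\mathbf S=\mathbf X_M$ and $\mathbf S'=\mathbf X_{M'}$. The operator $\Pi\phi=\mathbb E[\phi\mid\mathbf S']-\mathbb E[\phi\mid\mathbf S]$ is an orthogonal projection with $\Pi=\Pi E_{M'}$. Moreover, $\Pi g=\Delta(p_{M'}-p_M)$. Hence
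$$\|q_{\mathbf S'}-q_{\mathbf S}\|=\|\Pi h\|\le\|E_{M'}h-g\|+\|\Delta(p_{M'}-p_M)\|\le2\sqrt{\eta\theta}. \tag{7}$$

Write $d=\mathrm{dis}(\mathbf S)$, and note that $\mathrm{dis}(\mathbf S')\le\mathrm{OPT}_k$. Proposition 6 and $\eta=\varepsilon^2/256$ give
$$d\le\mathrm{OPT}_k+\varepsilon\sqrt{d\theta/8}\le\mathrm{OPT}_k+\varepsilon d/4+\varepsilon\theta/8 .$$
Since $\theta\le2(\mathrm{OPT}_k+\delta)$ and $\varepsilon\le1$, it follows that $d\le(1+\varepsilon)\mathrm{OPT}_k+\delta/3$. Selecting among the recorded sets loses at most another $2\delta/3$.

**Without the class.** If neither the tables nor $h$ depend on $C$, then $E_Ah=\mathbb E[h\mid\mathbf X_A]$. Skip Algorithm 2, set $M=N$, and use $K=\lceil513k/\eta\rceil$. Proposition 3 then gives (7) directly, and the rest is unchanged.

**Corollary 1.** Let $D^\star$ be the optimal squared error. Run Algorithm 1 for every guess with $K=\lceil2052k/\varepsilon\rceil$. For the guess between $\max(D^\star,\delta)$ and twice that value, Proposition 3 gives
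$$D(N)\le D^\star+\varepsilon\theta/4\le(1+\varepsilon)D^\star+\delta/2 .$$
Select among the outputs by estimating $D$ to within $\delta/4$. ∎

## H Proof of Theorem 2

Identify nodes with features, and let $A^\star$ be the feature set of an optimal trimming. We never select a feature costing more than $B$. Raise costs below $B/n$ to $B/n$, and double $B$. Then $A^\star$ remains affordable, and all usable costs lie in $[B/(2n),B]$.

Choose $\eta$ and guess $\theta$ as in Appendix G, with $\mathrm{dis}(A^\star)\le1-\mathrm{ECA}^\star$ in place of $\mathrm{OPT}_k$. Put $\Lambda=31B\ell/\eta$. We analyze the correct guess and abort any run that exceeds the cost bounds below.

**First stage.** All features are independent given $C$, so the argument of Appendix B shows that $D$ is submodular. Find $N$ minimizing $D(N)+\lambda\,\mathrm{cost}(N)$ to within $\eta\theta/2$, where $\lambda=\eta\theta/(2\Lambda)$. Comparison with $A^\star$ gives $\mathrm{cost}(N)\le B+4\Lambda/\eta$. Comparison with $N\cup A$ gives
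$$D(N)-D(N\cup A)\le\eta\theta$$
for every set $A$ of usable features with $\mathrm{cost}(A)\le\Lambda$. In particular, $D(N)\le2\theta$, so (6) holds.

**Second stage.** Run Algorithm 2 on single features, using gain per unit cost and $\sigma=\eta\theta/B$. Take no closures, and replace the step limit by a cost limit of $30B\ell/\eta$. The lower bound on costs keeps the required precision inverse polynomial.

Let $G$ be the largest gain per unit cost. The argument of Appendix D, with every $Z_j$ empty, shows that the gain of $A^\star$ is at most the sum of its single-feature gains. It is therefore at most $BG$. As in Appendix E, a step of cost $b$ reduces $\Phi$ by at least
$$b\cdot\max\left(\frac\sigma2,\ \frac{\Phi(M)-13\theta\ell}{2B}\right).$$
So $\Phi(M)\le14\theta\ell$ after a total cost of at most $2B\ln(1/\theta)+B\le2B\ell$. The remaining steps cost at most $28B\ell/\eta$. The run therefore respects the cost limit, and $(M\setminus N)\cup A^\star$ costs at most $\Lambda$.

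At termination the gain of $A^\star$ is at most $B\sigma=\eta\theta$. Pinsker's inequality then supplies the second term of (7), and the first stage supplies the first. The calculation in Appendix G yields a set $\mathbf S$ of the claimed cost with $\mathrm{dis}(\mathbf S)\le(1+\varepsilon)(1-\mathrm{ECA}^\star)+\delta$.

**The threshold.** Since $\mathrm{MAA}=\mathrm{MPA}$ in naive Bayes, some threshold on $\Pr(C=1\mid\mathbf S)$ attains $\mathrm{dis}(\mathbf S)$. These threshold rules have VC dimension 1. Minimizing empirical disagreement on $O(1/\delta^2)$ sampled instances therefore finds one within $\delta$ of the best, with any prescribed constant confidence. Running the whole procedure with $\delta/2$ proves the theorem. ∎

## I Proof of Theorem 3

(a) For every $\gamma>0$, it is NP-hard to approximate set cover on a universe $\Omega$ within a factor $(1-\gamma)\ln|\Omega|$ [Dinur and Steurer, 2014]. Let $\Omega_1,\dots,\Omega_m$ be an instance that has a cover of size $k$; we can try all values of $k$.

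Let $C$ be a fair bit, and let the feature $F_0$ be uniform on $\Omega$ and independent of $C$. For $i\ge1$, let $F_i=C$ if $F_0\in\Omega_i$, and let $F_i$ be blank otherwise. This is a tree-augmented naive Bayes model in which $C_{1/2}(\mathbf F)=C$ almost surely. For any $\mathbf S$, the disagreement is half the fraction of $\Omega$ left uncovered by the sets $\Omega_i$ with $F_i\in\mathbf S$. In particular, $\mathrm{OPT}_k=0$.

The supposed algorithm thus covers all but a $2\delta$ fraction of $\Omega$ with at most $\rho k$ sets. Its success can be checked, and hence amplified. Repeating it on the uncovered elements gives a complete cover of size at most
$$\rho k\left(\frac{\ln|\Omega|}{\ln(1/(2\delta))}+1\right).$$
For some $\gamma>0$ and all large $\Omega$, this is at most $(1-\gamma)k\ln|\Omega|$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) Let $C$ be a fair bit, and choose a uniformly random set $A$ of $k$ indices. Split $C$ into $n$ shares so that any $\lceil n/2\rceil$ shares determine it and any fewer are independent of it [Shamir, 1979]. Independently given $C$, draw bits $b_1,\dots,b_n$ uniformly subject to $\bigoplus_{i\in A}b_i=C$. Feature $F_i$ consists of share $i$ and $b_i$.

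A feature set determines $C$ if it has at least $n/2$ elements or contains $A$. Otherwise it is independent of $C$ and has disagreement $1/2$. Thus $C_{1/2}(\mathbf F)=C$ and $\mathrm{OPT}_k=0$.

Fix the random choices of the algorithm. Simulate it by answering "determines $C$" exactly for sets of size at least $n/2$. This produces at most $Q$ queries and one output, none of which depends on $A$. Each of these sets of size below $n/2$ contains $A$ with probability at most $2^{-k}$. Except with probability $(Q+1)2^{-k}$, none does. The real execution then equals the simulated one, and its output has either at least $n/2$ features or disagreement $1/2$. ∎
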